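# Exact Graph Learning Takes Time $2^{\Theta(d^2)}$ under the Exponential Time Hypothesis, Even with Conditioning Sets of Size One

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact graph learning returns a graph that disagrees with as few conditional independence tests as possible. Weak graph learning tries to make this cheaper by using only conditioning sets of size at most $k$. We determine the worst-case cost of both. Under the exponential time hypothesis, minimizing the unweighted number of disagreements on $d$ variables takes time $2^{\Theta(d^2)}$ for every $1\le k\le d-2$. This holds for (acyclic) directed (mixed) graphs and for chain graphs. Exhaustive search is therefore optimal up to the constant in the exponent, already for $k=1$, where there are only $O(d^3)$ tests. For every fixed $k\ge1$, the decision problem is NP-complete. We also prove that every $k$-weak equivalence class of chain graphs has a greatest element, which is given by an explicit rule. This provides a graphical representation of these classes and, for fixed $k$ and error-free tests, a polynomial-time learning algorithm.

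**Keywords:** causal discovery, graph learning, weak Markov equivalence, chain graphs, exponential time hypothesis

## 1 Introduction

Graph learning, or causal discovery, asks for a graph that describes the conditional independences among $d$ variables. Algorithms such as PC and FCI (Spirtes et al., 2000) are justified when every test result is correct. Real test results contradict each other, and *exact* methods resolve the contradictions by returning a graph with the fewest disagreements. They have been built on logic solvers (Hyttinen et al., 2014, 2017), branch and bound (Rantanen et al., 2020), and integer programming (Eberhardt et al., 2025; Kook and Mogensen, 2026).

Kook and Mogensen (2026) reduce the size of this problem in two ways. They encode separation through the lengths of shortest connecting walks, which avoids listing paths. They also allow *weak* learning, in which conditioning sets have size at most $k$. For fixed $k$, their integer program has polynomial size. Even so, they report optimal solutions for only about 10 nodes with all tests, and 14 nodes with $k=1$.

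For decomposable scores, dynamic programming finds an optimal directed acyclic graph in time $2^{O(d)}$ (Silander and Myllymäki, 2006), although there are $2^{\Theta(d^2)}$ candidates. One may hope for a similar saving when graphs are scored by tests, at least for small $k$ or for acyclic graphs. We show that, under the exponential time hypothesis (ETH), there is none.

### 1.1 The cost of a global optimum

Let $\delta_G(i,j\mid C)$ be $1$ if $i$ and $j$ are connected given $C$ in the graph $G$, and $0$ if they are separated. Let $t(i,j\mid C)$ be $1$ if the corresponding test rejects independence, and $0$ otherwise. For a class $\mathbb G_d$ of graphs on $[d]=\{1,\dots,d\}$, we study

$$
\min_{G\in\mathbb G_d}\ \sum_{i<j}\ \sum_{C\subseteq[d]\setminus\{i,j\},\ |C|\le k}\big|\delta_G(i,j\mid C)-t(i,j\mid C)\big|. \tag{GL}
$$

This is the problem solved in the experiments of Kook and Mogensen (2026). Every test of order at most $k$ is present and has weight one.

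**Example 1 (Tests as logical gates).** Consider a directed graph with sources $x\in X$ and sinks $y\in Y$. Let $b_{xy}$ indicate the edge $x\to y$, and suppose that any two sinks have a further common parent outside $X$. Then

$$
\delta(x,x'\mid y)=b_{xy}b_{x'y},\qquad \delta(x,y\mid y')=\delta(x,y'\mid y)=\max(b_{xy},b_{xy'}).
$$

Tests of order one can thus couple any two entries in a row or column of the matrix $b$. This leaves room for a problem with $\Theta(d^2)$ Boolean variables.

Two obstacles separate Example 1 from a lower bound. First, no test can be left out of (GL). There are $\Theta(d^3)$ couplings, of which only $O(d^2)$ are wanted. Second, the minimization runs over the whole class. An unintended graph, perhaps with cycles or confounding, might gain far more on the unwanted tests than the entire encoded problem is worth.

### 1.2 Related work

Score-based learning of Bayesian networks is NP-hard, also in the large-sample limit (Chickering, 1996; Chickering et al., 2004). Those objectives differ from (GL). Franquesa Monés et al. (2026) bound the number of tests needed when all answers are correct.

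The closest work on (GL) is by Harviainen et al. (2026), who consider all conditioning sets. For directed acyclic graphs and at most $e$ wrong tests, they give an algorithm with running time $d^{2e+O(1)}2^{d(e+O(1))}$. They also show that all $\binom d2 2^{d-2}$ tests may have to be read. That bound equals the size of the input, and it does not concern weak learning. We know of no earlier lower bound with a quadratic exponent for weak learning.

Bounds of the form $2^{\Omega(d^2)}$ are known for a few graph problems, such as list edge colouring (Kowalik and Socała, 2018). Packing a sparse instance of size $m$ into the pairs of $O(\sqrt m)$ nodes is a standard step in that literature, and we use it in Section 3.1.

With error-free tests and fixed $k$, weak learning of directed acyclic graphs takes polynomial time. This is due to Textor et al. (2015) for $k=0$ and to Wienöbst and Liśkiewicz (2020) in general. Kocaoglu (2023) characterizes the corresponding equivalence classes. Mogensen (2025) finds greatest elements in weak equivalence classes of local independence graphs. For chain graphs, Frydenberg (1990) proved that each *Markov* equivalence class has a largest member, and Studený (1997) showed how to recover it. Kook and Mogensen (2026, Table 1) point out that they know of no representation of the weak classes.

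### 1.3 Our contributions

Theorem 1 shows that, under ETH, (GL) takes time $2^{\Theta(d^2)}$ for every $1\le k\le d-2$ and in all five graph classes of Kook and Mogensen (2026). It also gives NP-completeness for every fixed $k\ge1$. A single reduction serves all classes. It produces test results for which a directed acyclic graph is optimal among *all* independence models that satisfy four elementary rules.

Theorem 2 extends Frydenberg's theorem to weak equivalence, for any collection of conditioning sets that is closed under taking subsets. It yields a polynomial-time algorithm for fixed $k$ when the tests are correct. For chain graphs, as for directed acyclic graphs, the hardness of weak learning is therefore caused entirely by contradictions among the tests.

Section 2 fixes notation. Section 3 gives the lower bound, Section 4 treats chain graphs, and Section 5 discusses the results. All proofs are in Appendix A.

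## 2 Graphs, tables and regular models

### 2.1 Preliminaries

A *directed mixed graph* (DMG) has edges of the types $\to$ and $\leftrightarrow$. It is a *directed graph* (DG) if it has no bidirected edges. Forbidding directed cycles gives the ADMGs and the DAGs, respectively.

A walk is *descending* if each of its steps has the form $u\to v$ or $u-v$. A node $u$ is *anterior* to $v$ if a descending walk, possibly trivial, leads from $u$ to $v$. A *chain graph* is a simple graph with edges of the types $\to$ and $-$ in which no closed descending walk contains a directed edge. Its *chain components* are the connected components of its undirected part. A *parent* of a component is a node with a directed edge into it.

A *section* of a walk is a maximal undirected subwalk, possibly a single node. It is a *collider section* if there are edges on both sides of it and both have a head at the section. A walk is *connecting given $C$* if every collider section meets $C$ and no other section does. For distinct $i,j\notin C$, we put $\delta_G(i,j\mid C)=1$ if such a walk joins $i$ and $j$, and $0$ otherwise.

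In DMGs this criterion is equivalent to $m$-separation (Kook and Mogensen, 2026, Corollary 1). In chain graphs it is equivalent to the LWF *moral graph criterion* (Studený, 1998; Lauritzen and Sadeghi, 2018), which reads as follows. Restrict $G$ to the nodes anterior to $C\cup\{i,j\}$. Join two nodes if they are adjacent or are parents of the same remaining component. Then $\delta_G(i,j\mid C)=1$ exactly when this undirected graph has a path from $i$ to $j$ that avoids $C$. In all five classes, $\delta_G(i,j\mid C)$ can be computed in polynomial time.

### 2.2 Tables and regular models

An *entry* on a node set $V$ is a triple $(i,j\mid C)$, where $\{i,j\}$ is an unordered pair of distinct nodes and $C\subseteq V\setminus\{i,j\}$. A *model* $\delta$ assigns $0$ or $1$ to every entry. A *table of order $k$* does so for the entries with $|C|\le k$. The *loss* $L(\delta,t)$ is the number of entries of the table $t$ on which $\delta$ and $t$ differ. We write $\delta(i,j)$ for $\delta(i,j\mid\emptyset)$ and $Cs$ for $C\cup\{s\}$.

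**Definition 1 (Regular model).** A model $\delta$ is *regular* if the following rules hold whenever the nodes that they mention are distinct and lie outside $C$.

- (R1) If $\delta(i,j\mid Cs)\ne\delta(i,j\mid C)$, then $\delta(i,s\mid C)=\delta(j,s\mid C)=1$.
- (R2) If $\delta(i,s\mid C)=\delta(j,s\mid C)=1$ and $\delta(i,j\mid C)=0$, then $\delta(i,j\mid Cs)=1$.
- (R3) If $\delta(i,j\mid C)=1$, then $\delta(i,j\mid Cs)=1$ or $\delta(i,s\mid Cj)=1$.
- (R4) If $\delta(i,j\mid C)=\delta(q,s\mid C)=1$ and $\delta(i,j\mid Cs)=0$, then $\delta(q,i\mid C)=1$ or $\delta(q,j\mid C)=1$.

The first three rules are familiar consequences of the compositional graphoid axioms and weak transitivity.

**Lemma 1.**

1. The model $\delta_G$ is regular for every DMG and every chain graph $G$.
2. Let $\delta$ be regular on $V$, and let $V_0,U\subseteq V$ be disjoint. Then $(i,j\mid C)\mapsto\delta(i,j\mid C\cup U)$ is regular on $V_0$.
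3. Let $\delta$ be regular. Unless $\delta(i,j)=\delta(i,s)=\delta(j,s)=1$, we have
$$
\delta(i,j\mid s)=\max\{\delta(i,j),\ \delta(i,s)\,\delta(j,s)\}. \tag{1}
$$

We let $\operatorname{opt}(t)$ be the minimum of $L(\delta,t)$ over all regular models. A table is *DAG-optimal* if the model of some DAG attains this minimum. Each of the five classes contains the DAGs. Hence, for a DAG-optimal table, the value of (GL) is $\operatorname{opt}(t)$ in all of them.

## 3 The lower bound

ETH states that, for some $\varepsilon>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\varepsilon m})$. We reduce from computing the size $\operatorname{vc}(\Gamma)$ of a smallest vertex cover of a graph $\Gamma$ with $m$ vertices and maximum degree at most three. This problem is NP-hard (Garey et al., 1976). Under ETH, there is a $c_0>0$ such that it cannot be solved in time $O(2^{c_0m})$ (Johnson and Szegedy, 1999; Impagliazzo et al., 2001).

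### 3.1 Vertex cover on a grid

Let $r\ge2$ be the least power of two with $r^2\ge m$, so that $r\le2\sqrt m$. Put $n=16r$. We place $\Gamma$ on a grid with a set $X$ of $n$ rows and a set $Y$ of $n$ columns.

Assign each vertex $v$ to one of the first $r$ rows, $\operatorname{row}(v)$, with at most $r$ vertices per row. We say that $v$ *uses* its own row and the rows of its neighbours. A vertex uses at most four rows, and a row is used by at most $4r$ vertices. Each vertex thus shares a used row with fewer than $n$ others. We can therefore choose columns $\operatorname{col}(v)$ greedily so that vertices which use a common row get different columns.

The vertex $v$ *owns* the cells $(x,\operatorname{col}(v))$ for which it uses $x$. No cell has two owners. The cell $(\operatorname{row}(v),\operatorname{col}(v))$ is the *home* of $v$, and its other cells are *copies*. We impose three kinds of clauses on $b\in\{0,1\}^{X\times Y}$.

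- A *unit clause* for each vertex requires that its home is $0$.
- An *implication clause* for each copy requires that, if the copy is $1$, the home of its owner is $1$.
- An *edge clause* for each edge $uv$, with its ends in a fixed order, requires that $(\operatorname{row}(u),\operatorname{col}(u))$ or $(\operatorname{row}(u),\operatorname{col}(v))$ is $1$.

An implication clause lies in one column. An edge clause lies in one row, and its two cells are owned by $u$ and $v$. Let $\nu(b)$ be the number of violated clauses, let $z_y=\sum_xb_{xy}$, and define

$$
\Phi(b)=2\nu(b)+\sum_{y\in Y}\frac{(z_y-r)(z_y-r-1)}2 .
$$

**Lemma 2.** $\min_b\Phi(b)=2\operatorname{vc}(\Gamma)$.

The second term of $\Phi$ does not affect the minimum. It will absorb the unwanted couplings within columns.

### 3.2 Conditioning sets of size one

Identify $Y$ with the vector space $\mathbb F_2^{\log_2n}$, and let $Q$ be the set of all $2n$ affine functions $Y\to\mathbb F_2$. For each $y$, exactly $n$ of them have $q(y)=1$. For $y\ne y'$, each of the four values of $(q(y),q(y'))$ is taken by $n/2$ of them. Let $W$ be a set of $50n$ further nodes, and put

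$$
V_1=X\cup Y\cup Q\cup W,\qquad d_1=|V_1|=54n\le1728\sqrt m .
$$

For $b\in\{0,1\}^{X\times Y}$, the DAG $G_b$ has the edge $x\to y$ when $b_{xy}=1$ and the edge $q\to y$ when $q(y)=1$. The nodes of $W$ are isolated. We write $\delta_b$ for the model of $G_b$.

The entries of order at most one fall into four types, as verified in the proof of Lemma 3. We define a table $t_1$ on each type. Let $o_{xy}$ be $1$ if the cell $(x,y)$ has an owner, and $0$ otherwise.

- *Linear entries* have $\delta_b=b_{xy}$. For the cell $(x,y)$, they are $(x,y\mid\emptyset)$, the entries $(x,y\mid u)$ with $u\notin Y$, and the entries $(x,q\mid y)$ with $q(y)=1$. There are $54n$ of them. We set $t_1=1$ on exactly $27n+r/2-o_{xy}$ of them, chosen in any fixed way.
- *Product entries* $(x,x'\mid y)$ have $\delta_b=b_{xy}b_{x'y}$. We set $t_1=1$ exactly when the two cells form an implication clause.
- *Maximum entries* come in pairs $(x,y\mid y')$ and $(x,y'\mid y)$, both with $\delta_b=\max(b_{xy},b_{xy'})$. We set both to $1$ if the two cells form an edge clause. Otherwise we set one to $1$ and the other to $0$.
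- *Fixed entries* are all others. Their value under $\delta_b$ does not depend on $b$, and $t_1$ takes this value.

**Lemma 3.** There is an integer $\alpha$, computable from $\Gamma$ in polynomial time, such that $L(\delta_b,t_1)=\alpha+\Phi(b)$ for all $b$.

The next lemma removes the second obstacle of Section 1.1. The nodes in $Q$ limit what a model can gain by leaving the intended family. The nodes in $W$ make it pay at least that much.

**Lemma 4.** Let $\delta$ be a regular model on $V_1$, and put $b_{xy}=\delta(x,y)$. Then $L(\delta,t_1)\ge L(\delta_b,t_1)$.

By Lemmas 2–4, the table $t_1$ is DAG-optimal and

$$
\operatorname{opt}(t_1)=\alpha+2\operatorname{vc}(\Gamma). \tag{2}
$$

### 3.3 Larger conditioning sets

We first pass to all conditioning sets by neutralizing the entries of higher order. Let $Z$ be a set of $d_1$ new nodes. Define a table $t_2$ on all entries on $V_1\cup Z$. Entries with an endpoint in $Z$ get the value $0$. For $i,j\in V_1$, $S\subseteq V_1\setminus\{i,j\}$ and $U\subseteq Z$, put

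$$
t_2(i,j\mid S\cup U)=\begin{cases}t_1(i,j\mid S),&|S|\le1,\\ |U|\bmod 2,&|S|\ge2.\end{cases}
$$

The second case covers $M=\binom{d_1}2(2^{d_1-2}-d_1+1)2^{d_1}$ entries.

**Lemma 5.** The table $t_2$ is DAG-optimal, and $\operatorname{opt}(t_2)=2^{d_1}\operatorname{opt}(t_1)+M/2$.

The remaining orders are reached by padding.

**Lemma 6.** Let $t$ be a DAG-optimal table of order $k_0$ on $V_0$, and let $H$ and $K$ be disjoint sets of new nodes. Assume either that $k=k_0+|H|$, or that $H=\emptyset$ and $k\ge k_0=|V_0|-2$. Define a table of order $k$ on $H\cup V_0\cup K$ by

$$
t'(i,j\mid C)=\begin{cases}t(i,j\mid C\setminus H),&i,j\in V_0\text{ and }H\subseteq C\subseteq H\cup V_0,\\1,&\text{otherwise.}\end{cases}
$$

Then $t'$ is DAG-optimal, and $\operatorname{opt}(t')=\operatorname{opt}(t)$.

### 3.4 Main result

**Theorem 1.** Let $\mathbb G_d$ be the class of DAGs, DGs, ADMGs, DMGs or chain graphs on $d$ nodes.

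1. Exhaustive search solves (GL) in time $2^{O(d^2)}$. Under ETH, there is a constant $c>0$ with the following property. For every polynomial-time computable function $k(d)$ with $1\le k(d)\le d-2$, no algorithm solves (GL) for all tables of order $k(d)$ in time $O(2^{cd^2})$.
2. For every fixed $k\ge1$, deciding whether the value of (GL) is at most a given integer is NP-complete. For every fixed $\varepsilon>0$, it remains NP-hard on tables that differ from the table of some DAG in at most $d^\varepsilon$ entries.

The condition $k\ge1$ cannot be dropped for all classes. For $k=0$, a graph with only bidirected edges matches any table.

## 4 Weak equivalence classes of chain graphs

Let $\mathbb C$ be a collection of subsets of $[d]$ that is closed under taking subsets. In this section, a table consists of the entries with $C\in\mathbb C$. Two chain graphs are *weakly equivalent* if they have the same table. The choice $\mathbb C=\{C:|C|\le k\}$ gives $k$-weak equivalence. Weakly equivalent graphs need not have the same adjacencies.

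Fix a table $t$. Two distinct nodes are *separable* if some entry for this pair is $0$, and *inseparable* otherwise. For each entry with $t(i,j\mid C)=0$, define

$$
F(i,j\mid C)=\{v\notin C\cup\{i,j\}:\ t(i,v\mid C)=t(j,v\mid C)=1\}.
$$

Write $u\preceq v$ if each of these sets that contains $u$ also contains $v$. This relation is reflexive and transitive. The pattern that defines $F$ is also used by Wienöbst and Liśkiewicz (2020) to exclude edges from DAGs. Here we use the sets to order the nodes.

**Definition 2.** The graph $\widehat G(t)$ has the following edges between inseparable nodes $u$ and $v$, and no others:

- $u-v$ if $u\preceq v$ and $v\preceq u$;
- $u\to v$ if $u\preceq v$ and $v\not\preceq u$.

All nodes of a closed descending walk are equivalent under $\preceq$, so $\widehat G(t)$ is always a chain graph.

**Theorem 2.** Let $\mathbb C$ be closed under taking subsets, and let $t$ be the table of a chain graph $G$.

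1. Every edge $u-v$ of $G$ is an edge of $\widehat G(t)$. Every edge $u\to v$ of $G$ appears in $\widehat G(t)$ as $u\to v$ or as $u-v$.
2. The chain graph $\widehat G(t)$ has table $t$.

Thus $\widehat G(t)$ is the greatest element of the weak equivalence class. Two chain graphs are weakly equivalent exactly when they have the same greatest element. When $\mathbb C$ contains all sets, this element is Frydenberg's largest chain graph.

**Example 2.** Let $G$ have the edges $1\to2$, $3\to2$ and $2\to4$. For $k=0$, the only separation is $(1,3\mid\emptyset)$, with $F(1,3\mid\emptyset)=\{2,4\}$. The greatest element has the edge $2-4$ and all four edges from $\{1,3\}$ into $\{2,4\}$. For $k=1$, the pairs $\{1,4\}$ and $\{3,4\}$ become separable. The greatest element then has the edges $1\to2$, $3\to2$ and $2-4$.

**Corollary 1.** Fix $k$ and $e$. In time polynomial in $d$, one can decide whether some chain graph has loss at most $e$ on a given table of order $k$ and, if so, solve (GL) over chain graphs.

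## 5 Discussion

### 5.1 Theoretical aspects

With all $N=\binom d2 2^{d-2}$ tests, Theorem 1 says that the cost under ETH is $N^{\Theta(\log N)}$. A compact integer program therefore does not lead to an algorithm that is polynomial in the number of tests. Under the same hypothesis, (GL) over DAGs cannot be converted in time $2^{o(d^2)}$ into a decomposable score with the same minimizers.

The reduction uses only that the class contains the DAGs and that its models are regular. It therefore also applies to DMGs with $\sigma$-separation, whose models are those of ADMGs (Mooij and Claassen, 2020).

One might hope that the hard tables violate some consistency condition that all population-level test results obey. For the default test in the software of Kook and Mogensen (2026), there is no such condition. That test is the generalised covariance measure (Shah and Peters, 2020), which targets the expected conditional covariance.

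**Proposition 1.** For every table $t$, there is a random vector $\xi$ with finite support such that $\mathbb E[\operatorname{Cov}(\xi_i,\xi_j\mid\xi_C)]\ne0$ exactly for those entries of $t$ that equal $1$.

Theorem 1 concerns exact minimization. It does not exclude constant-factor approximations, and we leave their existence open. Theorem 2 does not cover graphs with directed cycles.

### 5.2 Practical aspects

The lower bound is asymptotic and concerns the worst case. Its constant is very small, so it does not predict running times on 10 or 14 nodes. It does identify restrictions that cannot change the order of the exponent: acyclicity, absence of confounding, unit weights, and conditioning sets of size one. Sparsity can change it, since there are only $2^{O(\Delta d\log d)}$ DAGs of in-degree at most $\Delta$.

Definition 2 has two uses alongside a solver. Applied to the table of a learned chain graph, it returns a canonical representative of the weak class. Applied to the raw test results, it gives a feasible warmstart, which is optimal whenever some chain graph fits them all.

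## References

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5.

Eberhardt, F., Kaynar, N., and Siddiq, A. (2025). Discovering causal models with optimization: Confounders, cycles, and instrument validity. *Management Science*, 71.

Franquesa Monés, M., Zhang, J., and Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Frydenberg, M. (1990). The chain graph Markov property. *Scandinavian Journal of Statistics*, 17.

Garey, M. R., Johnson, D. S., and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1.

Harviainen, J., Parviainen, P., and Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.

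Hyttinen, A., Eberhardt, F., and Järvisalo, M. (2014). Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*.

Hyttinen, A., Saikko, P., and Järvisalo, M. (2017). A core-guided approach to learning optimal causal graphs. *IJCAI*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

Johnson, D. S., and Szegedy, M. (1999). What are the least tractable instances of max independent set? *SODA*.

Kocaoglu, M. (2023). Characterization and learning of causal graphs with small conditioning sets. *NeurIPS*.

Kook, L., and Mogensen, S. W. (2026). Exact graph learning via integer programming. arXiv:2601.20589.

Kowalik, Ł., and Socała, A. (2018). Tight lower bounds for list edge coloring. *SWAT*.

Lauritzen, S., and Sadeghi, K. (2018). Unifying Markov properties for graphical models. *Annals of Statistics*, 46.

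Mogensen, S. W. (2025). Weak equivalence of local independence graphs. Preprint version: arXiv:2302.12541.

Mooij, J. M., and Claassen, T. (2020). Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. *UAI*.

Rantanen, K., Hyttinen, A., and Järvisalo, M. (2020). Discovering causal graphs with cycles and latent confounders: An exact branch-and-bound approach. *International Journal of Approximate Reasoning*, 117.

Shah, R. D., and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

Silander, T., and Myllymäki, P. (2006). A simple approach for finding the globally optimal Bayesian network structure. *UAI*.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.

Studený, M. (1997). A recovery algorithm for chain graphs. *International Journal of Approximate Reasoning*, 17.

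Studený, M. (1998). Bayesian networks from the point of view of chain graphs. *UAI*.

Textor, J., Idelberger, A., and Liśkiewicz, M. (2015). Learning from pairwise marginal independencies. *UAI*.

Wienöbst, M., and Liśkiewicz, M. (2020). Recovering causal structures from low-order conditional independencies. *AAAI*.

## Appendix A. Proofs

We use two facts that are immediate from the definition of a connecting walk. Cutting a connecting walk at a node of a noncollider section gives two connecting walks. Concatenating two connecting walks at a common endpoint gives a connecting walk unless the merged section is a collider.

### A.1 Proof of Lemma 1

*(R1).* Suppose that a walk between $i$ and $j$ is connecting given $C$ but not given $Cs$. Then $s$ lies in a noncollider section, and cutting there connects $s$ to both $i$ and $j$ given $C$.

Suppose instead that a walk is connecting given $Cs$ but not given $C$. Then some collider section contains $s$ and avoids $C$. Follow the walk from $i$ to an occurrence of $s$ in the first such section. This subwalk is connecting given $C$. The same argument applies from $j$.

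*(R2).* Take shortest connecting walks given $C$ from $i$ to $s$ and from $j$ to $s$. By minimality, neither has $s$ in a noncollider section, except as its last node. Concatenate them. The merged section is a collider because $\delta_G(i,j\mid C)=0$. The concatenation is therefore connecting given $Cs$.

*(R3).* Take a shortest walk that is connecting given $C$ and leads from $i$ to one of $j$ and $s$. By minimality, the other of these two nodes lies in no noncollider section. Adding that node to $C$ leaves the walk connecting.

*(R4).* A connecting walk between $i$ and $j$ given $C$ must have $s$ in a noncollider section. This section lacks a head on at least one side, say the side towards $i$. Cut at $s$, keep the part from $i$, and append a connecting walk from $s$ to $q$. The merged section is not a collider, so $\delta_G(q,i\mid C)=1$.

Part 2 holds because the rules are required for every $C$. In part 3, equation (1) follows from (R1) if $\delta(i,s)\delta(j,s)=0$, and from (R2) otherwise. ∎

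### A.2 Proof of Lemma 2

Given $b$, select one vertex for each violated clause: the owner for a unit or implication clause, and either end for an edge clause. Consider an edge whose clause is satisfied. One of its ends, say $w$, owns a cell with value $1$. If the home of $w$ is $1$, the unit clause of $w$ is violated. Otherwise an implication clause of $w$ is violated. The selected vertices thus cover every edge, and $\nu(b)\ge\operatorname{vc}(\Gamma)$. A product of consecutive integers is nonnegative, so $\Phi(b)\ge2\operatorname{vc}(\Gamma)$.

Conversely, take a smallest vertex cover. In the first $r$ rows, put $1$ exactly in the cells owned by its vertices. Then $\nu(b)=\operatorname{vc}(\Gamma)$. The other $n-r\ge r$ rows occur in no clause, and we fill them so that every column sum is $r$. This gives $\Phi(b)=2\operatorname{vc}(\Gamma)$. ∎

### A.3 Proof of Lemma 3

In $G_b$, two nodes are marginally connected exactly when they are adjacent or both lie in $Y$. Any two nodes of $Y$ have $n/2\ge2$ common parents in $Q$. Hence marginally connected nodes stay connected given any single node, and (1) holds for $\delta_b$ without exception.

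For the endpoints $x\in X$ and $y\in Y$, equation (1) gives the stated linear and maximum entries. For any other pair $\{i,j\}$, the value $\delta_b(i,j)$ is constant. The product $\delta_b(i,s)\delta_b(j,s)$ can vary only if $s\in X\cup Y$. If $s\in X$, it is nonzero only for $i,j\in Y$, and then the entry is always $1$. If $s=y\in Y$, it can vary only when one endpoint lies in $X$ and the other lies in $X$ or is a parent of $y$ in $Q$. These are the product entries and the remaining linear entries. This verifies the classification. A cell has $1+(n-1)+2n+50n+n=54n$ linear entries.

We now add up the loss. Fixed entries contribute nothing. The linear entries of a cell contribute $27n+r/2-o_{xy}+(2o_{xy}-r)b_{xy}$. Up to a constant, their total is

$$
2\sum_{\text{homes }h}b_h+2\sum_{\text{copies }a}b_a-r\sum_yz_y .
$$

A product entry costs the product when $t_1=0$, and one minus the product when $t_1=1$. Write $h(a)$ for the home that belongs to the copy $a$. The product entries then contribute

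$$
\sum_y\binom{z_y}2+\sum_{\text{copies }a}\big(1-2b_ab_{h(a)}\big).
$$

A pair of maximum entries costs $1$ if it does not correspond to an edge clause. Otherwise it costs $2$ when the clause is violated and $0$ when it is satisfied.

The quantities $b_h$ and $b_a(1-b_{h(a)})$ indicate violations of unit and implication clauses. Moreover,

$$
\binom z2-rz=\frac{(z-r)(z-r-1)}2-\frac{r(r+1)}2 .
$$

The total loss is therefore $\Phi(b)$ plus an explicit constant. ∎

### A.4 Proof of Lemma 4

Call a pair $\{i,j\}$ *faulty* if $\delta(i,j)\ne\delta_b(i,j)$, and let $f$ be the number of faulty pairs. By the choice of $b$, no pair $\{x,y\}$ with $x\in X$ and $y\in Y$ is faulty.

We show that $\delta$ and $\delta_b$ differ on at least $16nf$ fixed entries and on at most $16nf$ other entries of $t_1$. Each difference of the first kind raises the loss by one, and each of the second kind lowers it by at most one. The lemma then follows.

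*Fixed entries.* Let $\{i,j\}$ be faulty, and let $w\in W\setminus\{i,j\}$. The set $\{i,j,w\}$ does not meet both $X$ and $Y$, so its three entries of order one are fixed. Their values are

$$
\delta_b(w,i\mid j)=\delta_b(w,j\mid i)=0,\qquad\delta_b(i,j\mid w)=\delta_b(i,j).
$$

Suppose that $\delta$ agrees with all three. Then (R3) gives $\delta(w,i)=0$, and (R1) gives $\delta(i,j)=\delta(i,j\mid w)=\delta_b(i,j)$. This contradicts faultiness. Each set of three nodes arises from at most three choices of the pair and $w$. The two models hence differ on at least $f(50n-2)/3\ge16nf$ fixed entries.

*Other entries.* There are no differences of order zero. We split those of order one into three groups.

(a) The entry involves a node $w\in W$, so it has the form $(x,y\mid w)$. A difference means that $\delta(x,y\mid w)\ne\delta(x,y)$. By (R1), the pair $\{x,w\}$ is then faulty. Each such pair accounts for at most $n$ entries.

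(b) The three nodes lie in $X\cup Y\cup Q$ and include a faulty pair. This set has $4n$ nodes, so each faulty pair within it accounts for at most $12n$ entries. Groups (a) and (b) use different faulty pairs, and together they contain at most $12nf$ entries.

(c) The three nodes lie in $X\cup Y\cup Q$ and include no faulty pair. By Lemma 1(3), they must be pairwise marginally connected in both models. An entry that is not fixed involves a node of $X$, and in $G_b$ such a node is marginally connected only to nodes of $Y$. The entry is therefore of the form $(x,y\mid y')$, with $\delta(x,y)=1$ and $\delta(x,y\mid y')=0$.

Consider any of the $n/2$ nodes $q\in Q$ with $q(y')=1$ and $q(y)=0$. If none of $\{q,x\}$, $\{q,y\}$ and $\{q,y'\}$ were faulty, we would have $\delta(q,y')=1$ and $\delta(q,x)=\delta(q,y)=0$. This contradicts (R4). Let $f_v$ count the faulty pairs that join $v$ to $Q$. We have shown that

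$$
f_x+f_y+f_{y'}\ge n/2 .
$$

The sum of the left-hand side over all triples $(x,y,y')$ is at most $n^2\sum_xf_x+2n^2\sum_yf_y\le2n^2f$. Group (c) thus contains at most $4nf$ entries, and the three groups together contain at most $16nf$. ∎

### A.5 Proof of Lemma 5

Let $\delta$ be regular on $V_1\cup Z$. Apply Lemma 1(2) to each $U\subseteq Z$. This shows that the entries with endpoints in $V_1$ and $|S|\le1$ cost at least $2^{d_1}\operatorname{opt}(t_1)$.

For $w\in Z$, let $e_w$ count the entries $(i,w\mid C)$ with $i\in V_1$ on which $\delta$ is $1$. Fix a node $w$ that minimizes $e_w$. The entries with an endpoint in $Z$ cost at least $d_1e_w$.

Group the $M$ entries with $|S|\ge2$ into pairs $(i,j\mid C)$ and $(i,j\mid Cw)$, where $w\notin C$. The table takes opposite values on each pair. A pair on which $\delta$ is constant therefore costs exactly $1$. For any other pair, (R1) gives $\delta(i,w\mid C)=1$. There are at most $e_w$ choices of $(i,C)$ and at most $d_1$ choices of $j$ for such pairs. These $M$ entries hence cost at least $M/2-d_1e_w$.

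Adding the three bounds gives $L(\delta,t_2)\ge2^{d_1}\operatorname{opt}(t_1)+M/2$. Equality holds for an optimal DAG for $t_1$ with the nodes of $Z$ added as isolated nodes. ∎

### A.6 Proof of Lemma 6

The entries in the first case of the definition correspond one-to-one to the entries of $t$. Lemma 1(2) with $U=H$ gives $\operatorname{opt}(t')\ge\operatorname{opt}(t)$.

Let $G$ be an optimal DAG for $t$. List first $H$, then $V_0$ in a topological order of $G$, and then $K$. Form $G'$ by adding to $G$ every forward edge with an endpoint in $H\cup K$.

Consider an entry $(i,j\mid C)$ in the second case. If an endpoint lies in $H\cup K$, the endpoints are adjacent. Otherwise there is an $h\in H\setminus C$, and $i\leftarrow h\to j$ is connecting, or there is an $s\in K\cap C$, and $i\to s\leftarrow j$ is connecting. So $G'$ agrees with $t'$ on all these entries.

In the first case, $H\subseteq C$ and $K\cap C=\emptyset$. If a walk between $i$ and $j$ visits $H$, its earliest node in the list is a noncollider in $C$. If it visits $K$, its latest node in the list is a collider outside $C$. All connecting walks therefore stay in $V_0$, and $\delta_{G'}(i,j\mid C)=\delta_G(i,j\mid C\setminus H)$. Hence $L(\delta_{G'},t')=\operatorname{opt}(t)$. ∎

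### A.7 Proof of Theorem 1

Each class has at most $8^{\binom d2}$ graphs, and each graph can be scored in time $2^{O(d)}$. This gives the upper bound.

Given $\Gamma$, let $d\ge3d_1$ and $1\le k\le d-2$. We construct a table $t'$ of order $k$ on $d$ nodes.

- If $k\le d-d_1+1$, apply Lemma 6 to $t_1$ with $|H|=k-1$ and $|K|=d-d_1-k+1$.
- Otherwise $k>2d_1$. Apply Lemma 6 to $t_2$, which has $2d_1$ nodes, with $H=\emptyset$ and $|K|=d-2d_1$.

In both cases $t'$ is DAG-optimal. By (2) and Lemmas 5 and 6, the value of (GL) in each class is $\alpha'+\beta\operatorname{vc}(\Gamma)$ for integers $\alpha'$ and $\beta>0$. These integers, and each entry of $t'$, can be computed in time polynomial in $d$.

For part 1, take $d=3d_1\le5184\sqrt m$ and $k=k(d)$. Writing down $t'$ and scoring a returned graph take time $2^{O(\sqrt m)}$. An algorithm with running time $O(2^{cd^2})$ for $c=c_0/5184^2$ would thus compute $\operatorname{vc}(\Gamma)$ in time $O(2^{c_0m})$. This contradicts ETH.

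For part 2, the table has polynomial size, so the problem lies in NP. Take $d=\max\{3d_1,\ d_1+k,\ d_1^{\lceil3/\varepsilon\rceil}\}$. The first construction applies and takes polynomial time, which proves NP-hardness. An optimal DAG has loss $\operatorname{opt}(t_1)\le d_1^3\le d^\varepsilon$. ∎

### A.8 Proof of Theorem 2

Write $\widehat G=\widehat G(t)$. All walks are walks in $G$.

**Step 1: proof of part 1.** Let $u\to v$ or $u-v$ be an edge of $G$, and let $u\in F(i,j\mid C)$. Take connecting walks given $C$ from $i$ to $u$ and from $j$ to $u$. Their concatenation has a collider section at $u$, because $t(i,j\mid C)=0$.

If $v\in C$, inserting the detour $u,v,u$ at the junction makes this walk connecting, which is impossible. So $v\notin C$, and appending the edge to each walk gives connecting walks from $i$ and from $j$ to $v$. As $i$ and $j$ are separated, $v\notin\{i,j\}$. Hence $v\in F(i,j\mid C)$.

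We have shown that $u\preceq v$. Adjacent nodes are inseparable, so part 1 follows. By transitivity, $u\preceq v$ whenever $u$ is anterior to $v$ in $G$.

**Step 2: a claim about components of $G$.** *Let $\tau$ be a chain component of $G$, and let $D$ be the set of nodes to which $\tau$ is anterior. Let $u,u'\notin D$ each be inseparable from some node of $\tau$. If $t(u,u'\mid C)=0$, then $\tau\subseteq F(u,u'\mid C)$.*

The set $C\setminus D$ lies in $\mathbb C$ and avoids $u$ and $\tau$. Some walk from $u$ to $\tau$ is therefore connecting given $C\setminus D$. It first enters $D$ along a directed edge that points into $D$. After that it is descending, since the first edge traversed against its direction would close a collider section inside $D$. The walk ends in $\tau$, so its first node in $D$ is anterior to $\tau$. As $G$ is a chain graph, that node lies in $\tau$. Cut the walk there.

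The resulting walk avoids $D$ until its last edge, which points into $\tau$. Its earlier sections are thus unaffected when $C\setminus D$ is replaced by $C$. Construct a walk of the same kind from $u'$. If $C$ met $\tau$, we could join the two by an undirected walk in $\tau$ through a node of $C$. This would connect $u$ and $u'$ given $C$. Hence $C\cap\tau=\emptyset$. Both walks then extend, as connecting walks given $C$, to every node of $\tau$. This proves the claim.

**Step 3: connections of $G$ hold in $\widehat G$.** We use the moral graph criterion for $(i,j\mid C)$. By part 1, the anterior set in $G$ is contained in the anterior set in $\widehat G$, and adjacencies are preserved. It remains to consider two parents $u,u'$ of a component $\tau$ of $G$ within the anterior set. Let $\widehat\tau\supseteq\tau$ be the corresponding component of $\widehat G$.

If neither $u$ nor $u'$ lies in $\widehat\tau$, both are parents of $\widehat\tau$, and they are joined in the moral graph. Otherwise, say $u\in\widehat\tau$. Then $u'\preceq v\preceq u$ for $v\in\tau$. If $u$ and $u'$ were separable, Step 2 would give a set $F(u,u'\mid C')$ that contains $v$ but not $u$. This contradicts $v\preceq u$. So $u$ and $u'$ are inseparable and comparable, and they are adjacent in $\widehat G$.

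**Step 4: a claim about components of $\widehat G$.** *Let $x$ and $y$ be parents of a component $\widehat\tau$ of $\widehat G$. If $t(x,y\mid C)=0$, then $\widehat\tau\subseteq F(x,y\mid C)$.*

Choose a shortest sequence $x,v_1,\dots,v_p,y$ with $p\ge1$, all $v_l\in\widehat\tau$, and consecutive nodes inseparable. Any two nonconsecutive nodes in it are separable. For $x$ and $y$ this is assumed, and for the other pairs it follows from minimality. No node $v\in\widehat\tau$ has $v\preceq x$ or $v\preceq y$. By Step 1, none is anterior to $x$ or $y$ in $G$.

Split $v_1,\dots,v_p$ into maximal runs that lie in a single component of $G$. Take the first run that is not anterior in $G$ to the node $u'$ following it. Such a run exists, because the last run qualifies. It is not anterior to the preceding node $u$ either. Indeed, either $u=x$, or $u$ lies in a different component of $G$ that is anterior to the run.

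Let $C'\in\mathbb C$ be any set that separates $u$ and $u'$. By Step 2, the run lies in $F(u,u'\mid C')$. All nodes of $\widehat\tau$ are equivalent under $\preceq$, so $\widehat\tau\subseteq F(u,u'\mid C')$. This set contains neither $u$ nor $u'$, which forces $u=x$ and $u'=y$. Taking $C'=C$ proves the claim.

**Step 5: separations in $t$ hold in $\widehat G$.** Let $t(i,j\mid C)=0$, and let $A$ be the set of nodes anterior to $C\cup\{i,j\}$ in $\widehat G$. By the definition of $\preceq$,

$$
\text{every set }F(\cdot,\cdot\mid\cdot)\text{ that meets }A\text{ also meets }C\cup\{i,j\}. \tag{3}
$$

Let $P$ consist of $i$ and all other $v\in A\setminus C$ with $t(i,v\mid C)=1$. Put $P'=A\setminus(C\cup P)$, so that $j\in P'$. Take $x\in P$ and $y\in P'$.

We claim that $t(x,y\mid C)=0$. This is clear if $x=i$. Otherwise, $t(x,y\mid C)=1$ would place $x$ in $F(i,y\mid C)$. That set avoids $C\cup\{i,j\}$, contradicting (3). In particular, $x$ and $y$ are not adjacent in $\widehat G$.

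Suppose that $x$ and $y$ are parents of a component of $\widehat G$ within $A$. By Step 4 and (3), the set $F(x,y\mid C)$ contains $i$ or $j$. Then $t(i,y\mid C)=1$ or $t(x,j\mid C)=1$, and both were just excluded.

The moral graph of $\widehat G$ on $A$ thus has no edge between $P$ and $P'$. Hence $i$ and $j$ are separated given $C$ in $\widehat G$. Together with Step 3, this proves part 2. ∎

### A.9 Proof of Corollary 1

Only polynomially many tables $t^*$ differ from the input in at most $e$ entries. For each of them, compute $\widehat G(t^*)$ and its loss on the input, and keep the best graph. If some chain graph has loss at most $e$, the table of an optimal chain graph is among the $t^*$. By Theorem 2, the graph that is kept is then optimal. Otherwise its loss exceeds $e$. ∎

### A.10 Proof of Proposition 1

Extend $t$ by zeros to all entries. If $t$ vanishes, take independent coordinates. Otherwise, number by $\ell=1,2,\dots$ all tuples $(i,j,S,\sigma)$ with $i<j$, $S\subseteq[d]\setminus\{i,j\}$ and $\sigma\in\{-1,1\}$.

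For the $\ell$th tuple, draw independent uniform bits $\beta_v$ and signs $\eta_v$ for $v\in[d]$. If $S\ne\emptyset$, replace $\eta_i$ by $(-1)^{\sum_{v\in S}\beta_v}$. In either case, replace $\eta_j$ by $\sigma\eta_i$. Let $\mathbb P_\ell$ be the law of the vector with coordinates $\xi_v=\eta_v(2\ell+\beta_v)$.

Under $\mathbb P_\ell$, all means are zero. Any pair other than $\{i,j\}$ contains a coordinate whose sign is independent of everything else, so its conditional covariances vanish. For the pair $\{i,j\}$,

$$
\operatorname{Cov}(\xi_i,\xi_j\mid\xi_C)=\sigma\,(2\ell+\tfrac12)^2g_S(C),\qquad g_S(C)=\begin{cases}0,&\emptyset\ne S\subseteq C,\\1,&\text{otherwise.}\end{cases}
$$

The expected conditional covariances of a mixture of the $\mathbb P_\ell$ are linear in the mixture weights. For $C\ne\emptyset$ this holds because $\xi_C$ determines $\ell$, and for $C=\emptyset$ it holds because all means are zero.

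The span of the functions $g_S$ contains every indicator $C\mapsto\mathbf 1\{S\subseteq C\}$, and hence every function of $C$. Both signs $\sigma$ are available. Some mixture therefore has expected conditional covariances equal to a positive multiple of $t$. ∎
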